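# Data-driven stabilization of feedback linearizable systems from most initial states with polynomially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much input-output data is needed to stabilize an unknown discrete-time feedback linearizable system with $m$ inputs and $m$ outputs when no basis functions are given. We assume that the relative degrees are known and bounded, and that the nonlinearity and its inverse are smooth in the maximum norm with known bounds independent of $m$. Experiments start near the equilibrium and have noise of order $m^{-2}$. We show that $(m/\eta)^{C}$ samples suffice for exponential stabilization from all but a fraction $\eta$ of the initial states in the unit cube, despite online output noise below a threshold independent of $m$. The exponent $C$ is very large but depends only on the assumed bounds. We also prove that no universal exponent exists, and that with bounded inputs a guarantee for all initial states needs exponentially many samples or an exponentially long transient. The main tool is an approximation of smooth functions by decision trees whose depth is logarithmic in the failure probability and independent of the dimension.

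## 1. Introduction

For linear systems, the fundamental lemma of Willems et al. (2005) replaces a model by a data set whose length is polynomial in the dimension. This has led to data-driven predictive controllers (Coulson et al., 2019) with closed-loop guarantees (Berberich et al., 2021).

Alsalti et al. (2022) carried these guarantees over to feedback linearizable systems. Their scheme uses $r$ basis functions that approximate the nonlinearity uniformly on a compact set, and it needs more than $r$ samples. They point to the growth of complexity with $r$ as a drawback. If only smoothness is known, a uniformly accurate dictionary has in general exponential size. Recent kernel-based schemes treat more general systems (Bold et al., 2026; Liu et al., 2026), but the error bounds of Bold et al. are verified through a small fill distance, which again takes exponentially many samples. Polynomial bounds are known for finding a locally optimal policy from a given initial state (Pfrommer et al., 2023). It is therefore natural to ask whether stabilization on a whole region is possible with polynomial data and no dictionary.

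The contributions of this paper are as follows. First, we prove that a function on a cube that is smooth in the maximum norm can be approximated to any fixed accuracy, outside a fraction $\eta$ of the cube, by a decision tree of depth $O(\log(1/\eta))$ in every dimension. Second, we use this to stabilize feedback linearizable systems from all but a fraction $\eta$ of the initial states with $(m/\eta)^C$ samples. This holds under the smoothness and data assumptions of Section 2 and without input or output constraints. No sparsity or weak coupling is assumed. Under stronger noise bounds, the offline computation is polynomial as well. Third, we show that the bound has the correct form and that the exceptional states cannot be removed.

The closest result to the first contribution is due to Austin (2016), building on Friedgut (1998): functions that are Lipschitz in the maximum norm are close in $L^1$ to functions of boundedly many variables. For bounded polynomials of low degree, the recent proof of the Aaronson–Ambainis conjecture (Turturean, 2026; Blanc et al., 2026) yields trees of depth polynomial in the degree and in $1/\eta$. Neither statement suffices here. All $m$ channels must be accurate at once, so each may fail only with probability about $\eta/m$. It is the logarithmic depth that then gives trees of polynomial size.

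## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $s_+=\max\{s,0\}$. A differentiable map $F$ on a convex set is *$K$-smooth* if
$$\|DF(z)\|\le K,\qquad \|DF(z)-DF(z')\|\le K\|z-z'\|.$$
For scalar $f$, note that $\|Df\|=\sum_i|\partial_i f|$.

For an integer $q\ge2$, let $\Sigma$ be the set of midpoints of the $q$ equal subintervals of $[-1,1]$. The map $Q$ rounds each entry of a real vector to a nearest point of $\Sigma$. A *decision tree* is a function on $\Sigma^n$ that is computed by reading distinct coordinates one at a time, each chosen on the basis of the values read so far, and then returning a number stored at the leaf. Its *depth* is the largest number of coordinates read.

### 2.2 Discrete-time feedback linearizable systems

As in Alsalti et al. (2022), consider a full-state feedback linearizable system with $u_k,y_k\in\mathbb R^m$ and known relative degrees $d_1,\dots,d_m$. Let $d=\max_i d_i$ and $n=\sum_i d_i\le md$. The system has the normal form
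$$\Xi_{k+1}=\mathcal A\Xi_k+\mathcal Bv_k,\qquad v_k=\Phi(u_k,\Xi_k),\qquad y_k=\mathcal C\Xi_k. \tag{1}$$
Here $(\mathcal A,\mathcal B,\mathcal C)$ is in block-Brunovsky form and $\Phi$ is unknown. The state $\Xi_k\in\mathbb R^n$ stacks the outputs $y_{i,k},\dots,y_{i,k+d_i-1}$, and $y_{i,k+d_i}=v_{i,k}$. In particular, $\mathcal A^d=0$.

**Assumption 1.** It holds that $\Phi(0,0)=0$, and each $\Phi(\cdot,\Xi)$ is a bijection of $\mathbb R^m$ with inverse $\Gamma(\cdot,\Xi)$. For a known function $K(\cdot)$ and every $R>0$, both $\Phi$ and $\Gamma$ are $K(R)$-smooth on the ball of radius $R$ about the origin.

In statements about (1), a *constant* is a positive number that depends only on $K(\cdot)$ and $d$. The same applies to $O(\cdot)$.

### 2.3 Data

**Assumption 2.** Offline data come from experiments of length $4d$. Each starts from a state of norm at most $\nu\le1$, and its outputs are recorded with errors of norm at most $\nu$. The inputs may be random and may depend on earlier experiments.

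The total number of offline samples is denoted by $N$. Online, we measure $\tilde y_k=y_k+w_k$ with $\|w_k\|\le w^*$, and $u_k$ may depend on $\tilde y_0,\dots,\tilde y_{k-1}$. All errors may be adversarial.

## 3. Approximation by shallow decision trees

In this section, $n$ is arbitrary and $f:[-1,1]^n\to\mathbb R$ is any $K$-smooth function. The numbers provided by the lemmas do not depend on $n$ or $f$.

The first lemma says that $f$ hardly reacts to a random perturbation that changes each coordinate only rarely. The changes may be large and arbitrarily correlated. The idea of hiding one perturbation among many comes from the study of smooth functions on $c_0$ (Hájek, 1998).

**Lemma 1.** For all $K,\delta>0$ there is $\theta\in(0,1)$ with the following property. Let $b\in[-1,1]^n$ be fixed, and let $x$ be a random point of the cube with finitely many values. If $\mathbb P(x_i\ne b_i)\le\theta$ for all $i$, then $\mathbb E|f(x)-f(b)|\le\delta$.

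*Proof.* For an integer $M\ge1$ and $s>0$, call a finitely valued random vector $v$ *$(M,s)$-sparse* if $\|v\|\le s$, if $\mathbb P(v_i\ne0)\le1/M$ for all $i$, and if no $v_i$ takes both positive and negative values. Let $\Delta(M,s)$ be the supremum of $\mathbb E|g(b+v)-g(b)|$ over all boxes $B$ in all dimensions, all $4K$-smooth $g:B\to\mathbb R$, all $b\in B$, and all $(M,s)$-sparse $v$ with $b+v\in B$. Taylor's formula gives
$$\Delta(M,s)\le4K\,(s/M+s^2/2). \tag{2}$$
We claim that
$$\Delta(M^2,2s)\le3\Delta(M,s). \tag{3}$$

Let $v$ be $(M^2,2s)$-sparse. After reflecting coordinates, we may assume $v\ge0$. Take independent copies $v^1,\dots,v^M$ and set $c_i=\min\{s,\max_jv^j_i\}$. Let $e^j_i=(v^j_i-s)_+$ if $v^l_i=0$ for all $l\ne j$, and $e^j_i=0$ otherwise. The points $b+c$ and $b+c+e^j$ lie in $B$. We compare them in three steps.

1. The vector $c$ is $(M,s)$-sparse. Hence $\mathbb E|g(b+c)-g(b)|\le\Delta(M,s)$.

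2. Given all copies, the vectors $e^j$ have disjoint supports, so a uniformly chosen one is $(M,s)$-sparse. By symmetry, $\mathbb E|g(b+c+e^1)-g(b+c)|\le\Delta(M,s)$.

3. Given $v^1$, the vector $c+e^1-v^1$ is $(M,s)$-sparse. Indeed, its $i$-th entry vanishes unless another copy is nonzero at $i$. That entry lies in $[-s,0]$ if $v^1_i\ge s$, and in $[0,s]$ if $v^1_i<s$. Hence $\mathbb E|g(b+c+e^1)-g(b+v^1)|\le\Delta(M,s)$.

Adding the three bounds proves (3). Applying (3) $j$ times and then (2) yields
$$\Delta(2^{j2^j},2)\le3^j\Delta(2^j,2^{1-j})\le16K(3/4)^j.$$
Choose $j\ge1$ such that this is at most $\delta$, and let $\theta=2^{-j2^j}$.

The function $g(a,a')=f(b+a-a')$ is $4K$-smooth on $\prod_i[0,1-b_i]\times\prod_i[0,1+b_i]$. Applying the last bound to $g$ at the origin, with $v=((x-b)_+,(b-x)_+)$, completes the proof. ∎

In Lemma 1 the base point is fixed. If it is uniformly distributed instead, the perturbation may even be chosen with full knowledge of it.

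**Lemma 2.** For all $K,\delta>0$ and $q\ge2$ there is $\theta'>0$ with the following property. Let $x,z\in\Sigma^n$ be jointly distributed, with $z$ uniform. If $\mathbb P(x_i\ne z_i)\le\theta'$ for all $i$, then $\mathbb E|f(x)-f(z)|\le\delta$.

*Proof.* Take $\theta$ from Lemma 1 for the accuracy $\delta/3$, and write $\omega=(x,z)$. Obtain $z'$ from $z$ by resampling each coordinate with probability $\theta$, independently of everything else. Let $\mathcal Ng(z')=\mathbb E[g(z)\mid z']$. By hypercontractivity (O'Donnell, 2014, Ch. 10), there is $p\in(1,2)$, depending only on $q$ and $\theta$, such that $\|\mathcal Ng\|_{L^2}\le\|g\|_{L^p}$ for all $g$. Define $\theta'$ by $(\theta')^{1/p-1/2}=\theta$.

Fix $i$, and let $E_i$ be the set of possible values of $\omega$ with $x_i\ne z_i$. Let $S\subseteq E_i$ and $S'\subseteq\Sigma^n$. Applying Cauchy–Schwarz and hypercontractivity to $g(z)=\mathbb P(\omega\in S\mid z)\in[0,1]$ gives
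$$\begin{aligned}\mathbb P(\omega\in S,\,z'\in S')&\le\mathbb P(\omega\in S)^{1/p}\,\mathbb P(z'\in S')^{1/2}\\&\le\theta\max\{\mathbb P(\omega\in S),\mathbb P(z'\in S')\}.\end{aligned}$$
Thus, unless both sets are empty, some $\omega\in S$ satisfies $\mathbb P(z'\in S'\mid\omega)\le\theta$, or some $z'\in S'$ satisfies $\mathbb P(\omega\in S\mid z')\le\theta$.

Start from $(S,S')=(E_i,\Sigma^n)$ and delete such elements one at a time until none is left. Define $x'_i=x_i$ if $\omega\in E_i$ and $\omega$ is deleted after $z'$. Otherwise, define $x'_i=z'_i$. Doing so for every $i$ gives a random point $x'$.

The deletion rule for $z'$ gives $\mathbb P(x'_i\ne z'_i\mid z')\le\theta$. We also have $\mathbb P(x'_i\ne x_i\mid\omega)\le\theta$. For $\omega\in E_i$ this is the deletion rule for $\omega$. For $\omega\notin E_i$ it holds because $x_i=z_i$ and $x'_i=z'_i$. Finally, $\mathbb P(z'_i\ne z_i\mid z)\le\theta$.

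Lemma 1, applied conditionally on $z'$, on $\omega$ and on $z$, therefore bounds each of
$$\mathbb E|f(x')-f(z')|,\qquad\mathbb E|f(x')-f(x)|,\qquad\mathbb E|f(z')-f(z)|$$
by $\delta/3$. ∎

Next, we show that even a rare deviation of $f$ from its mean can be traced to a few coordinates. The proof combines Lemma 2 with a standard density increment (see, e.g., Coretti et al., 2018) and the coupling of Marton (1986).

**Lemma 3.** For all $K,\delta>0$ and $q\ge2$ there is $\gamma>0$ with the following property. Let $z$ be uniform on $\Sigma^n$ and suppose that $\mathbb P(|f(z)-\mathbb Ef|>2\delta)>\eta>0$. Then there are a set $J$ of at most $\gamma^{-1}\log(2/\eta)$ coordinates and $a\in\Sigma^J$ such that
$$\big|\mathbb E[f\mid z_J=a]-\mathbb Ef\big|>\delta.$$

*Proof.* Take $\theta'$ from Lemma 2 and let $\gamma=2(\theta')^2$. Replacing $f$ by $-f$ if necessary, the set $A=\{f>\mathbb Ef+2\delta\}$ has probability at least $\eta/2$. Choose $(J,a)$ to maximize
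$$e^{-\gamma|J|}\,\mathbb P(A\mid z_J=a).$$
Comparison with $J=\emptyset$ gives the bound on $|J|$.

Let $\mu$ be the law of the remaining coordinates given $z\in A$ and $z_J=a$. By maximality, the marginal of $\mu$ on any $k$ coordinates has density at most $e^{\gamma k}$ with respect to the uniform law. Its relative entropy is therefore at most $\gamma k$.

Let $\lambda$ be a probability vector on the remaining coordinates, and number them such that $\lambda_1\ge\lambda_2\ge\cdots$. Couple $x\sim\mu$ with a uniform $z'$ one coordinate at a time, using an optimal coupling of $\mu(\cdot\mid x_1,\dots,x_{i-1})$ with the uniform law at step $i$. Put $t_i=\mathbb P(x_i\ne z'_i)$. Pinsker's inequality, Jensen's inequality and the chain rule give $2\sum_{i\le k}t_i^2\le\gamma k$. Hence $\sum_{i\le k}t_i\le k\theta'$ for all $k$, and summation by parts gives $\sum_i\lambda_it_i\le\theta'$.

Since $\lambda$ was arbitrary, the minimax theorem provides one coupling with $\max_it_i\le\theta'$. Lemma 2, applied to $f$ with $z_J=a$ fixed, now gives
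$$\mathbb E[f\mid z_J=a]\ge\mathbb E[f\mid z\in A,\ z_J=a]-\delta>\mathbb Ef+\delta.\qquad∎$$

The following theorem is the main result of this section.

**Theorem 1.** For all $K,\delta>0$ and $q\ge2$ there is $C_0>0$ with the following property. For every $n$, every $K$-smooth $f:[-1,1]^n\to\mathbb R$ and every $\eta\in(0,1/2]$, there is a decision tree $T$ of depth at most $C_0\log(1/\eta)$ such that
$$\mathbb P\big(|f(z)-T(z)|>\delta\big)\le\eta\qquad\text{for $z$ uniform on }\Sigma^n.$$
The values of $T$ lie in the range of $f$.

*Proof.* We build $T$ in rounds. At a node, restrict $f$ to the values read so far. If the restriction is within $\delta$ of its mean with probability at least $1-\eta$, make the node a leaf and store that mean. Otherwise, read all coordinates of the set $J$ given by Lemma 3 for the accuracy $\delta/2$. This set is nonempty, so the construction terminates, and $T$ has the required accuracy. It remains to bound the number of rounds on any path in terms of $K$ and $\delta$ alone.

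*Step 1: certificates.* We use fractional certificates (Aaronson, 2008; Lovett and Zhang, 2023). Take $\theta$ from Lemma 1 for the accuracy $\delta/12$, and let $b\in\Sigma^n$. By that lemma, every distribution on $\{x\in\Sigma^n:|f(x)-f(b)|>\delta/12\}$ satisfies $\max_i\mathbb P(x_i\ne b_i)>\theta$. By the minimax theorem, there is a probability vector $\lambda_b$ such that, for all $x\in\Sigma^n$,
$$\lambda_b(\{i:x_i\ne b_i\})<\theta\ \Longrightarrow\ |f(x)-f(b)|\le\delta/12.$$
It follows that, for all $a,b\in\Sigma^n$,
$$|f(a)-f(b)|>\delta/6\ \Longrightarrow\ \sum_{i:\,a_i\ne b_i}\min\{\lambda_a(i),\lambda_b(i)\}\ge\theta. \tag{4}$$
To see this, let $x_i=a_i$ where $\lambda_a(i)\ge\lambda_b(i)$, and $x_i=b_i$ elsewhere. If the sum were below $\theta$, then $f(x)$ would be within $\delta/12$ of both $f(a)$ and $f(b)$.

*Step 2: a long path yields many separated pairs.* Consider a path that reads the disjoint blocks $J_1,\dots,J_\tau$. For $z\in\Sigma^n$, let $b^j$ carry the values of the path on $J_1,\dots,J_{j-1}$ and those of $z$ elsewhere. Let $a^j$ be $b^j$ with the entries in $J_j$ replaced by the values that Lemma 3 supplied in round $j$.

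For uniform $z$, the quantity $|f(a^j)-f(b^j)|$ has mean above $\delta/2$ and is at most $2K$. Hence we can fix $z$ such that it exceeds $\delta/4$ for at least $\tau\delta/(8K)$ indices $j$. Among these, there is a set $I$ with
$$|I|\ge\frac{\tau\delta}{8K\lceil24K/\delta\rceil} \tag{5}$$
for which all $f(b^j)$ lie in one interval of length $\delta/12$. Thus $|f(a^j)-f(b^k)|>\delta/6$ for all $j,k\in I$.

*Step 3: $I$ is small.* Let $M=\lceil2/\theta\rceil$, and suppose that $I$ has a subset $I_0$ of size $M^{M+1}$. For a set $I'$ of indices, let $[I']$ be the union of the blocks $J_j$ with $\min I'\le j\le\max I'$.

For $l=0,\dots,M$, put $j_l=\min I_l$ and split $I_l$ into $M$ consecutive parts of equal size. The corresponding unions of blocks are disjoint. We can therefore choose a part $I_{l+1}$ with
$$\lambda_{a^{j_l}}([I_{l+1}])\le1/M.$$
At the end, $I_{M+1}=\{k\}$ for some $k$. The points $a^{j_l}$ and $b^k$ agree outside $[I_l]$, so (4) gives
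$$\lambda_{b^k}\big([I_l]\setminus[I_{l+1}]\big)\ge\theta-1/M\ge1/M,\qquad l=0,\dots,M.$$
These $M+1$ sets are disjoint, which is impossible for a probability vector. Hence $|I|<M^{M+1}$, and (5) bounds $\tau$. ∎

**Remark 1.** Apply Theorem 1 to each component of $\Phi$ on $\Omega=[-1,1]^{m+n}$, with accuracy $\varepsilon^*/2$, failure probability $\eta/m$ and $q\ge2K(1)/\varepsilon^*$. The leaves define indicator functions of boxes. These form a dictionary of size $r\le(m/\eta)^C$ that approximates $\Phi$ within $\varepsilon^*$ outside a fraction $\eta$ of $\Omega$, where $C$ depends only on $K(1)$ and $\varepsilon^*$. This dictionary depends on the system, so it has to be selected from data.

## 4. Data-driven nonlinear control

Section 4.1 defines a nominal control law and shows how to evaluate it by experiments. Section 4.2 presents the robust scheme. Sections 4.3 and 4.4 treat the offline computation and the lower bounds.

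### 4.1 Nominal scheme

Starting from $\Xi_0=\xi$, apply the zero input for $d$ steps. The outputs of these steps reveal $\xi$. Then apply an input block $U\in\mathbb R^{md}$, and denote the resulting state $\Xi_{2d}$ by $G(\xi,U)$. Let $\kappa(\xi)$ be the block for which $v_d=\dots=v_{2d-1}=0$. Then
$$G(\xi,\kappa(\xi))=0,\qquad\kappa(0)=0. \tag{6}$$
Thus $\kappa$ meets the terminal equality constraint of Alsalti et al. (2022) with horizon $d$. We learn $\kappa$ directly, without identifying $\Phi$.

For $W=(U',U)\in\mathbb R^{2md}$, apply the four blocks $(U',0,U,0)$ from rest. Let $F(W)$ collect the synthetic inputs $v_k$ of the first and third block. These are outputs of the same experiment. By Assumption 1, $F$ is a bijection, whose inverse is computed step by step with $\Gamma$.

Let $\iota\xi\in\mathbb R^{md}$ be the block of synthetic inputs that steers $0$ to $\xi$ and consists of the entries of $\xi$ padded with zeros. Then $\kappa(\xi)$ is the second half of $F^{-1}(\iota\xi,0)$.

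The maps $F$, $F^{-1}$ and $G$ are built from at most $3d$ applications of $\Phi$ or $\Gamma$, together with shifts. By the chain rule, there are constants $K_1,R_1\ge1$ such that:

- $F^{-1}$ and $\kappa$ are $K_1$-smooth and bounded by $R_1$ on the unit ball;
- $F$ and $G$ are $K_1$-smooth on the ball of radius $R_1+1$;
- an experiment with $\|W\|\le R_1+1$ returns $F(W)$ up to an error $K_1\nu$.

**Lemma 4.** Let Assumptions 1 and 2 hold. There is a constant $c_0$ with the following property. If $\varepsilon\in(0,1/2]$ and $\nu\le c_0\min\{\varepsilon,m^{-2}\}$, then for any $\xi\in[-1,1]^n$, one can compute $\hat\kappa(\xi)$ with $\|\hat\kappa(\xi)-\kappa(\xi)\|\le\varepsilon$ from $O(m\log(1/\varepsilon))$ experiments. All their inputs are bounded by $R_1+1$.

*Proof.* We use Newton continuation. Let $p=2md$ and fix a constant $\zeta\le1/(16K_1^2)$. For $s\in[0,1]$, put $Z_s=(s\,\iota\xi,0)$ and $W_s=F^{-1}(Z_s)$. Then $W_0=0$, $\|W_s-W_{s'}\|\le K_1|s-s'|$ and $\|DF(W_s)^{-1}\|\le K_1$. Choose $c_0$ such that $\nu\le\zeta^2/(4p^2)$ and $\nu\le\varepsilon/(4K_1^2)$.

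Suppose that $\|W-W_s\|\le\zeta$. From $p+1$ experiments, form the finite-difference Jacobian $\hat J$ at $W$ with step $h=\zeta/p$. Then
$$\|\hat J-DF(W)\|\le p\,(K_1h/2+2K_1\nu/h)\le K_1\zeta.$$
Hence $\|\hat J-DF\|\le2K_1\zeta$ on the segment from $W$ to $W_s$, and $\|\hat J^{-1}\|\le2K_1$. With the measured value $\tilde F(W)$, the update $W^+=W-\hat J^{-1}(\tilde F(W)-Z_s)$ satisfies
$$\|W^+-W_s\|\le\tfrac14\|W-W_s\|+2K_1^2\nu\le\zeta/2.$$
We may therefore increase $s$ by $\zeta/(2K_1)$ after each update, and we reach $s=1$ after a constant number of updates. After $j$ further updates, the error is at most $4^{-j}\zeta+\frac83K_1^2\nu$. This is at most $\varepsilon$ for some $j=O(\log(1/\varepsilon))$. ∎

**Remark 2.** Every experiment uses an input within $2\zeta$ of some $W_s$, and $W_s$ returns the system to rest. Each experiment therefore ends within $O(\zeta+\nu)$ of the origin. Since $\zeta$ can be decreased, a controller that steers a ball of fixed radius into the ball of radius $\nu$ is enough for the restarts in Assumption 2.

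### 4.2 Robust scheme

Fix
$$\rho=\frac1{4K_1^2},\qquad\delta=\frac{\rho}{20K_1},$$
and let $q$ be the smallest power of two with $q\ge K_1/\delta$. Take $C_0$ from Theorem 1 for $(K_1,\delta/2,q)$. Given $\eta,\beta\in(0,1/2]$, put
$$\eta_0=\Big(\frac{\eta}{8md}\Big)^2,\qquad D=\lfloor C_0\log(1/\eta_0)\rfloor.$$
Let $\mathcal T$ be the set of decision trees on $\Sigma^n$ of depth at most $D$ with values in $\delta\mathbb Z\cap[-K_1-\delta,K_1+\delta]$. Finally, let $S=\lceil3\eta_0^{-1}\log(2md|\mathcal T|/\beta)\rceil$.

**Algorithm 1.** Robust data-driven control scheme.

*Offline:*

1. With $h=1/(4K_1^2n)$, evaluate $\kappa$ at $h$ times each unit vector to accuracy $h/(8K_1n)$. Divide the results by $h$ to obtain the columns of a matrix $\mathcal K$.
2. Draw $z^1,\dots,z^S$ independently and uniformly from $\Sigma^n$, and evaluate $\kappa$ there to accuracy $\delta$.
3. For $j=1,\dots,md$, choose $T_j\in\mathcal T$ that minimizes the number of indices $l$ with $|T_j(z^l)-\hat\kappa_j(z^l)|>2\delta$. Let $T=(T_1,\dots,T_{md})$.

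*Online, starting at $t=0$:*

4. Apply the zero input for $d$ steps, and form the measurement $\tilde\xi$ of $\Xi_t$.
5. Apply the block $U=\mathcal K\tilde\xi$ if $\|\tilde\xi\|\le\rho$, and $U=T(Q\tilde\xi)$ otherwise.
6. Set $t=t+2d$ and return to 4.

The following theorem is the main result of the paper.

**Theorem 2.** Let Assumptions 1 and 2 hold. There are constants $C$, $\bar\nu$ and $\bar w$ with the following property. If $\eta,\beta\in(0,1/2]$ and $\nu\le\bar\nu m^{-2}$, then Algorithm 1 uses inputs bounded by $C$ and
$$N\le(m/\eta)^C\log(1/\beta) \tag{7}$$
offline samples. With probability at least $1-\beta$ over Step 2, there is a set $\mathbb X\subseteq[-1,1]^n$ such that:

(i) $\mathbb X$ has relative volume at least $1-\eta$ and contains the ball of radius $1/C$ about the origin;

(ii) for all $\Xi_0\in\mathbb X$, all online noise with $w^*\le\bar w$, and all $j,k\ge0$,
$$\begin{aligned}\|\Xi_{2dj}\|&\le2^{-j}\|\Xi_0\|+Cw^*,\\ \|\Xi_k\|+\|u_k\|&\le C\,2^{-k/(2d)}\|\Xi_0\|+Cw^*.\end{aligned} \tag{8}$$

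*Proof.* Let $\bar w=\min\{1/q,\ 1/(2C_0q),\ \rho/(8K_1^2)\}$.

*Step 1: number of samples.* For small $\bar\nu$, Lemma 4 applies to all $n+S$ evaluations. A tree in $\mathcal T$ has at most $2q^D$ nodes, each labeled by a coordinate or a value. Hence $\log|\mathcal T|=O(q^D\log(2n))$. Since $q^D\le\eta_0^{-C_0\log q}$ and $m/\eta\ge2$, we obtain (7).

*Step 2: accuracy on the grid.* Fix $j$. Theorem 1 and rounding of the leaves give $T^*\in\mathcal T$ with $\mathbb P(|T^*-\kappa_j|>\delta)\le\eta_0$. We use two Chernoff bounds.

- Except with probability $e^{-S\eta_0/3}$, at most $2S\eta_0$ of the points $z^l$ satisfy $|T^*-\kappa_j|>\delta$. The count that the algorithm minimizes is then at most $2S\eta_0$ for $T^*$.
- Let $T'\in\mathcal T$ satisfy $\mathbb P(|T'-\kappa_j|>3\delta)>8\eta_0$. Except with probability $e^{-S\eta_0}$, at least $4S\eta_0$ of the points satisfy $|T'-\kappa_j|>3\delta$. The count for $T'$ is then at least $4S\eta_0$.

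Both conclusions hold for any evaluation errors of size at most $\delta$. By a union bound, with probability at least $1-\beta$,
$$\mathbb P\big(|T_j(z)-\kappa_j(z)|>3\delta\big)\le8\eta_0\qquad\text{for all }j. \tag{9}$$
We assume (9) from now on.

*Step 3: accuracy under online noise.* Consider a leaf of $T_j$, reached by reading the values $a$ on the coordinates $J$. For $\xi$ in the cube, let $z(\xi)$ equal $a$ on $J$ and $Q\xi$ elsewhere. Call $\xi$ *bad* for this leaf if
$$\max_{i\in J}|\xi_i-a_i|\le1/q+\bar w\quad\text{and}\quad|T_j(z(\xi))-\kappa_j(z(\xi))|>3\delta.$$
The first condition involves only the coordinates in $J$, and the second only the others. The relative volume of the bad points is thus at most $(1+q\bar w)^D$ times the probability that a uniform grid point reaches this leaf and has error above $3\delta$. Moreover, $(1+q\bar w)^D\le\eta_0^{-1/2}$. Summing over all leaves and all $j$, the bad points have relative volume at most $8md\sqrt{\eta_0}=\eta$.

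Suppose that $\xi$ is not bad for any leaf and that $\|\tilde\xi-\xi\|\le\bar w$. The leaf reached by $Q\tilde\xi$ satisfies the first condition, so it violates the second. Also, $T_j(Q\tilde\xi)=T_j(z(\xi))$ and $\|z(\xi)-\xi\|\le2/q$. Hence
$$\|T(Q\tilde\xi)-\kappa(\xi)\|\le3\delta+2K_1/q\le5\delta. \tag{10}$$
Let $\mathbb X$ consist of these $\xi$ together with the ball of radius $7\rho/8$. This proves (i).

*Step 4: the closed loop.* Taylor's formula, applied to each column, gives
$$\|\mathcal K-D\kappa(0)\|\le n\Big(\frac{K_1h}2+\frac1{8K_1n}\Big)=\frac1{4K_1}.$$
In particular, $\|\mathcal K\|\le2K_1$. Write $\xi=\Xi_t$ and $\xi^+=\Xi_{t+2d}$. By (6), $\|\xi^+\|\le K_1\|U-\kappa(\xi)\|$ whenever $\|\xi\|\le1$ and $\|U-\kappa(\xi)\|\le1$.

Suppose first that $\|\tilde\xi\|\le\rho$. Then $\|\xi\|\le9\rho/8$ and
$$\|U-\kappa(\xi)\|\le\frac{\|\xi\|}{4K_1}+\frac{K_1}2\|\xi\|^2+2K_1w^*\le\frac{\|\xi\|}{2K_1}+2K_1w^*.$$
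Therefore,
$$\|\xi^+\|\le\tfrac12\|\xi\|+2K_1^2w^*\le13\rho/16. \tag{11}$$
The next measurement has norm at most $15\rho/16$, so the linear law is used from then on.

Suppose now that $t=0$, $\xi\in\mathbb X$ and $\|\tilde\xi\|>\rho$. Then $\|\xi\|>7\rho/8$, so (10) holds. It gives $\|\xi^+\|\le5K_1\delta=\rho/4\le\|\xi\|/2$. Again, the linear law is used from then on.

Iterating (11) yields $\|\Xi_{2dj}\|\le2^{-j}\|\Xi_0\|+4K_1^2w^*$. In both cases, $\|U\|=O(\|\xi\|+w^*)$. By Assumption 1, the same bound holds for the states within a period, which proves (8). Finally, all inputs are bounded by a constant, by Lemma 4 and the bounds on $T$ and $\mathcal K$. ∎

The convergence rate, the overshoot and the admissible online noise do not depend on $m$ or $\eta$. The offline errors cause no steady-state offset. Each period takes $O(m^2+m\log(m/\eta))$ operations and involves no online optimization.

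### 4.3 Offline computation

The trees in Algorithm 1 can be fitted by dynamic programming over the at most $(nq+1)^D$ partial assignments of up to $D$ coordinates. This takes quasi-polynomial time. For smaller noise, polynomial time is possible by following the approach of Gopalan et al. (2008).

**Theorem 3.** Let Assumptions 1 and 2 hold. There is a constant $C$ with the following property. If $\eta,\beta\in(0,1/2]$ and $\nu\le(\eta/m)^C$, then a variant of Algorithm 1 achieves (i) and (ii) of Theorem 2 with probability at least $1-\beta$, with $\bar w=1/(Cm)$. The numbers of samples, of offline arithmetic operations and of operations per period are polynomial in $m/\eta$ and $\log(1/\beta)$.

*Proof.* Identify $\Sigma^n$ with $\{\pm1\}^{n\log_2q}$. We use the algorithm of Kushilevitz and Mansour (1993). Given query access to $g$ with $|g|\le B$, it finds a signed Walsh function whose correlation with $g$ is within $\tau$ of the largest one. It fails with probability at most $\beta'$ and runs in time polynomial in $n$, $B/\tau$ and $\log(1/\beta')$. It uses $g$ only through sample means of signed values, or of signed products of two values, which are needed to inverse-polynomial accuracy. It therefore tolerates arbitrary query errors of sufficiently small inverse-polynomial size.

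Redefine $\eta_0=\delta^2\eta/(15K_1^2md)$, and take the corresponding $D$ and $T^*$ for a component $\kappa_j$. The Walsh coefficients of the indicator of a leaf have $\ell_1$ norm one. Hence those of $T^*$ have $\ell_1$ norm at most $\Lambda=2K_1q^D$. Define
$$\psi(s)=(|s|-\delta)_+^2,\qquad\mathcal L(P)=\mathbb E\,\psi(\kappa_j-P).$$
Then $\mathcal L(T^*)\le4K_1^2\eta_0$.

We run the Frank–Wolfe iteration (see Jaggi, 2013)
$$P_0=0,\qquad P_{t+1}=(1-\alpha_t)P_t+\alpha_t\Lambda\chi_t,\qquad\alpha_t=\frac2{t+2}.$$
Here $\chi_t$ is the signed Walsh function found for $g=\psi'(\kappa_j-P_t)$, and queries are answered by Lemma 4. Put $e_t=\mathcal L(P_t)-\mathcal L(T^*)-\Lambda\tau$. Since $\psi$ is convex, $\psi'$ is $2$-Lipschitz and $|P_t|\le\Lambda$, we have
$$e_{t+1}\le(1-\alpha_t)e_t+4\Lambda^2\alpha_t^2.$$
By induction, $e_t\le16\Lambda^2/(t+2)$ for $t\ge1$.

With $\tau=K_1^2\eta_0/(2\Lambda)$, polynomially many steps thus give $P$ with $\mathcal L(P)\le5K_1^2\eta_0$. We take $\beta'$ to be $\beta$ divided by the total number of calls. Markov's inequality gives
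$$\mathbb P(|P-\kappa_j|>2\delta)\le\eta/(3md).$$
Use $P$ in place of $T_j$. In Step 3 of the proof of Theorem 2, regard it as a tree of depth $n$, and note that $(1+q\bar w)^n<3$ for $\bar w\le1/(qn)$. This gives (10) outside a fraction $\eta$ of the cube. The proof of (8) is unchanged. ∎

### 4.4 Lower bounds on the amount of data

The next theorem shows that the exponent in (7) must depend on the smoothness bound, and that the exceptional states are unavoidable. Both parts hold for $d=1$, without noise, and for randomized methods. The controller may continue to learn online.

**Theorem 4.** Let $d=1$ and $\nu=w^*=0$.

(i) For every integer $a\ge1$ there is $K$ such that the following holds for all sufficiently large $m$ and all $\eta\in[2^{-m},1/16]$. Suppose that a method uses at most $N$ samples and, for every system satisfying Assumption 1 with $K(\cdot)\equiv K$, achieves with probability at least $9/10$ that $\|\Xi_2\|\le1/2$ for all but a fraction $\eta$ of the states $\Xi_0\in[-1,1]^m$. Then $N>(m/\eta)^a$.

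(ii) There is an absolute constant $K$ such that the following holds for every $R\ge1$ and all sufficiently large $m$. Let $H=\lfloor e^{m/(2000R^2)}\rfloor$. For any method with $N\le H$ whose offline and online inputs satisfy $\|u_k\|\le R$, there are a system satisfying Assumption 1 with $K(\cdot)\equiv K$ and a state $\Xi_0\in[-1,1]^m$ such that, with probability at least $1/2$, $\|\Xi_k\|\ge0.9$ for all $k\le H$.

*Proof.* On $\mathbb R^t$, let $\langle x,x'\rangle=x^\top x'/t$. All distances in this proof refer to the associated norm, which is at most $\|\cdot\|$. The squared distance to a closed convex set has a $2$-Lipschitz gradient. Composing it with a cutoff gives a *bump of width $\zeta\le1$*. This function takes values in $[0,1]$, equals one on the set, and vanishes at distance $\zeta$ or more. Any signed sum of such bumps with disjoint supports is $O(\zeta^{-2})$-smooth, uniformly in $t$.

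(i) Let $t=\lfloor\frac12\log_{13}(m/\eta)\rfloor$ and $\zeta=13^{-2a-2}$. Divide $[-1,1]^t$ into $\zeta^{-t}$ cells of side $2\zeta$. Fewer than $13^t$ centers lie within distance $5\zeta$ of a given center. Indeed, their number is at most the volume of a standard Euclidean ball of radius $3\sqrt t$, which is at most $(3\sqrt{2\pi e})^t$.

Select cells greedily so that their centers are $5\zeta$ apart. Discard the one whose center is within $2\zeta$ of the origin, if there is one. This leaves $M\ge13^{(2a+1)t}/2$ cells, of total relative volume at least $13^{-t}/2$. Let $b_j$ be a bump of width $\zeta$ for the ball of radius $\zeta$ about the $j$-th center. It equals one on the $j$-th cell.

Form $g=\lfloor m/(t+1)\rfloor$ disjoint groups of coordinates, each with $t$ address coordinates and one target coordinate. Let $\Phi(u,x)=u+x+f(x)$. The target entry of $f$ in group $l$ is $\sum_j\sigma_{lj}b_j$, evaluated at the address of that group, where the $\sigma_{lj}$ are independent random signs. All other entries of $f$ are zero. Assumption 1 holds with $K$ depending only on $a$.

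Let $\Xi_0$ be uniform, and let $\mathcal E$ be the event that some address of $\Xi_0$ lies in a selected cell. For large $m$, its probability $\mu$ satisfies
$$\mu\ge\tfrac12\min\{1,\ g\,13^{-t}/2\}\ge\tfrac12\min\Big\{1,\frac{\sqrt{m\eta}}{4(t+1)}\Big\}\ge8\eta.$$

Suppose that $N\le M/2$. Each sample involves at most one new sign per group. Given $\mathcal E$, the cell of the first such address is uniform among the $M$ cells. With probability at least $1/2$, its sign was therefore not involved in the offline data. In that case, the sign affects neither $u_0$, nor $u_1$, nor the addresses of $\Xi_1$. Flipping it changes the target entry of $\Xi_2$ by at least $2$. Hence $\|\Xi_2\|>1/2$ for at least one of its two values.

Let $Y\le\mu$ be the relative volume of the initial states in $\mathcal E$ for which the controller fails. We have shown that $\mathbb EY\ge\mu/4$. The assumed guarantee gives $\mathbb EY\le\eta+\mu/10<\mu/4$, a contradiction. Thus $N>M/2$, and $M/2\ge(m/\eta)^a$ for large $m$.

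(ii) We use a chain of hidden directions, in the spirit of Nemirovski (1994). Draw $c_0,\dots,c_{H+1}$ independently and uniformly from $\{\pm1\}^m$. For $j=0,\dots,H$, define the convex sets
$$\mathcal S_j=\{x:\langle c_j,x\rangle\ge0.9,\ \ \langle c_l,x\rangle\le0.1\text{ for all }l>j\}.$$
They are at distance at least $0.8$ from each other and from the origin. Let $b_j$ be a bump of width $0.3$ for $\mathcal S_j$, or zero if that set is empty. Put
$$\Phi(u,x)=u+\sum_{j=0}^Hb_j(x)\,c_{j+1},\qquad\Xi_0=c_0.$$
Assumption 1 holds with an absolute constant $K$.

Run the method on an auxiliary process in which $\Xi_{k+1}=u_k$ offline and $\Xi_{k+1}=u_k+c_{k+1}$ online. In this process, the offline inputs are independent of all $c_l$, and the online input $u_k$ is independent of $c_l$ for $l>k$. Consider the inner products of these independent pairs, together with those of distinct $c_l$. There are at most $3(H+2)^2$ of them. By Hoeffding's inequality, each exceeds $0.05$ in modulus with probability at most $2e^{-m/(800R^2)}$. For large $m$, with probability at least $1/2$, none does.

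On this event, all bumps vanish at the offline states, and online $\Xi_k\in\mathcal S_k$ for $k\le H$. By induction, the auxiliary process then coincides with the true one. Moreover, $\|\Xi_k\|\ge\langle c_k,\Xi_k\rangle\ge0.9$. Averaging over the $c_l$ gives one fixed system and initial state as claimed. ∎

## 5. Example

Consider a network of $m$ fully actuated, coupled pendula with measured angles $y_i$,
$$\sum_{j=1}^ma_{ij}\big(\cos(y_i-y_j)\,\ddot y_j+\sin(y_i-y_j)\,\dot y_j^2\big)+g_i(y,\dot y)=u_i.$$
Gravity, friction and interaction forces are collected in
$$g_i(x)=\sum_lb_{il}\,h_{il}(c_{il}^\top x).$$
The coefficients, the directions $c_{il}$, the $C^2$ functions $h_{il}$ and the finite number of terms are all unknown. Suppose only that $h_{il}(0)=0$ and $|h'_{il}|,|h''_{il}|\le1$, and that for known $A,a_0>0$,
$$\sum_j|a_{ij}|\le A,\qquad\sum_l|b_{il}|\le A,\qquad\|c_{il}\|_1\le A,\qquad a_{ii}-\sum_{j\ne i}|a_{ij}|\ge a_0.$$

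Euler discretization with a fixed step $T_s$ gives a system (1) with $d_i=2$ and
$$\Phi(u_k,\Xi_k)=2y_{k+1}-y_k+T_s^2M(y_k)^{-1}\big(u_k-\bar g(\Xi_k)\big).$$
Here $M_{ij}(y)=a_{ij}\cos(y_i-y_j)$, and $\bar g$ collects the remaining terms.

Diagonal dominance gives $\|M^{-1}\|\le1/a_0$. The first and second derivatives of $M$ along directions of norm one are bounded by $2A$ and $4A$. On each ball, those of $\bar g$ are bounded in terms of $A$, $T_s$ and the radius. Hence Assumption 1 holds with a function $K(\cdot)$ that depends only on $A$, $a_0$ and $T_s$.

Every acceleration may depend on all $2m$ states, and no finite dictionary represents this family exactly. Nevertheless, under Assumption 2 and the stated noise bounds, Theorem 2 stabilizes the discretized network from, for instance, $99\%$ of the cube $[-1,1]^{2m}$ with a number of samples polynomial in $m$.

## 6. Conclusions

We considered feedback linearizable systems with bounded relative degrees and dimension-independent smoothness in the maximum norm. Given sufficiently accurate experiments from rest, polynomially many samples suffice for robust exponential stabilization from all but a prescribed fraction of the unit cube. With bounded inputs, a guarantee for every initial state takes exponentially many samples or an exponentially long transient. For this class, the exponential cost of data-driven stabilization is thus due to a set of initial states of small volume.

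The exponent obtained from the proof is far too large for practical use, and its optimal growth with the smoothness bound remains open. We also did not address input and output constraints, near-optimality for a given cost, or learning from a single trajectory without restarts.

## References

Aaronson, S. (2008). Quantum certificate complexity. *J. Comput. Syst. Sci.*, 74.

Alsalti, M., Lopez, V.G., Berberich, J., Allgöwer, F., and Müller, M.A. (2022). Data-driven nonlinear predictive control for feedback linearizable systems. arXiv:2211.06339.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 211. arXiv:1309.3315.

Berberich, J., Köhler, J., Müller, M.A., and Allgöwer, F. (2021). Data-driven model predictive control with stability and robustness guarantees. *IEEE Trans. Autom. Control*, 66.

Blanc, G., Docter, J., Strassle, C., and Tan, L.-Y. (2026). Proof of the Aaronson–Ambainis conjecture: An exposition. arXiv:2611.11626.

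Bold, L., Schimperna, I., Worthmann, K., and Köhler, J. (2026). Exponential stability of data-driven nonlinear MPC based on input/output models. arXiv:2603.16808.

Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. (2018). Random oracles and non-uniformity. In *EUROCRYPT*.

Coulson, J., Lygeros, J., and Dörfler, F. (2019). Data-enabled predictive control: In the shallows of the DeePC. In *European Control Conference*.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18.

Gopalan, P., Kalai, A.T., and Klivans, A.R. (2008). Agnostically learning decision trees. In *STOC*.

Hájek, P. (1998). Smooth functions on $c_0$. *Israel J. Math.*, 104.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 22.

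Liu, W., Li, Y., Wang, G., and Xie, L. (2026). Data-driven kernel-based predictive control with stability and robustness guarantees. arXiv:2607.02851.

Lovett, S. and Zhang, J. (2023). Fractional certificates for bounded functions. In *ITCS*.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pfrommer, D., Simchowitz, M., Westenbroek, T., Matni, N., and Tu, S. (2023). The power of learned locally linear models for nonlinear policy optimization. In *ICML*.

Turturean, D. (2026). A proof of the Aaronson–Ambainis conjecture. arXiv:2611.09773.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Syst. Control Lett.*, 54.
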